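\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{specialcase}{Special Case}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\caln}{\mathcal{N}}
\newcommand{\calk}{\mathcal{K}}
\newcommand{\br}[1]{\big\langle #1 \big\rangle}

\title{A Short Proof of Unbiasedness and Consistency\\
for Weighting Estimators under Bipartite Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

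\begin{document}
\maketitle

\begin{abstract}
In a bipartite experiment, treatment is randomized over one population, outcomes are recorded on another, and a known graph says which treatments can reach which outcomes. Papadogeorgou, Song, Imbens and Mealli (2025) study inverse probability weighting in this setting under arbitrary designs. Their main result gives the mean and variance of the estimator for a stochastic intervention, and conditions for its consistency. We prove this result in a few lines under the same hypotheses. One change-of-measure identity gives the moments. Adding the variance of the average weight then gives consistency, because it allows every negatively dependent term to be discarded. The argument also replaces an inequality of the original proof that fails in general, and it gives consistency for completely randomized experiments that the original conditions exclude. The results on all-or-none, status quo and $+K$ effects follow as special cases.
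\end{abstract}

\section{Introduction}

Many interventions are applied to one kind of unit and evaluated on another. When an outcome can respond to several treatments, and a treatment can reach several outcomes, the study exhibits \emph{bipartite interference} \citep{zigler2021}. Two examples are the following.
\begin{itemize}[leftmargin=0pt]
\item[] \textbf{Emission controls:} Equipment is installed at power plants, and hospital admissions are counted in the communities downwind \citep{zigler2021}.
\item[] \textbf{Rail construction:} Some planned lines are completed, and employment is measured in the regions they serve \citep{borusyak2023}.
\end{itemize}

\citet{psim}, henceforth PSIM, develop a design-based theory for such studies in which potential outcomes are restricted only by the graph. Their central result concerns the weighting estimator for a stochastic intervention. It states that the estimator is unbiased, with an explicit variance (their Theorem~3), and that it is consistent under a positivity condition and a correlation condition (their Theorem~4). Their Theorems~1 and~2 are the versions for interventions that treat everyone or no one.

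This paper gives a shorter proof of these results at full strength. The proof has two steps. First, the weights change the joint law of the treatments of two outcome units into $r$ times the product of their target laws, where $r$ is the ratio of joint to marginal assignment probabilities. The variance is therefore a weighted sum of terms $(r-1)YY'$, with $Y$ and $Y'$ potential outcomes. Second, if outcomes are bounded by $B$, we add $B^2$ times the variance of the average weight. This replaces $YY'$ by $YY'+B^2$, which is nonnegative, so only the terms with $r>1$ need to be bounded. The hypotheses of PSIM bound exactly these terms.

The full proof is Section~\ref{app:main} of the supplement, and it relies on no outside result except Chebyshev's inequality. Relative to PSIM, it removes the expansions in centered indicators, the separate variance calculations for one unit and for two, and the separate treatment of deterministic interventions. It also closes a gap. The final variance bound in the original proof of Theorem~4 is false in general, although the theorem is true (Remark~\ref{rem:gap}).

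\subsection{Related work on weighting estimators and their consistency}

The estimator and its variance formula descend from \citet{horvitz1952}, and were carried over to interference by \citet{aronow2017}. Weighting for stochastic interventions in bipartite studies appears in \citet{zigler2021} and \citet{chattopadhyay2023}. The view of the weight as a change of measure is well established: it is a Riesz representer in \citet{harshaw2022} and a Radon--Nikodym derivative in \citet{he2026}. Our first step is this standard calculation, carried out once for all pairs of units. Our variance estimator uses the bounding device of \citet{aronow2013}.

General conditions for consistency of the Horvitz--Thompson estimator are given by \citet{robinson1982} and \citet{delevoye2020}. The principle that only positive dependence needs control is not ours either. For nonnegative summands it goes back at least to \citet{etemadi1983}, and \citet{chauvet2014} uses it for nonnegative survey variables. \citet{skalnes2026} handle signed values under fixed-size sampling by splitting them into positive and negative parts, at the cost of a factor of two. \citet{karwa2026} recast experiments with interference as sampling from an expanded population of potential outcomes, and obtain minimax rates under bounded positive dependence. These are the closest precedents for our second step.

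One could reach the theorem of PSIM along these lines, by passing to the expanded population, splitting the outcomes by sign, bounding two estimators and recombining them. Adding the variance of the average weight replaces those operations by one inequality. Our contribution is the resulting proof, including the observation that the correlation measure of PSIM controls positive dependence, which is all that is needed.

\section{Setup}

\subsection{Units and potential outcomes}

There are $N$ intervention units and $M$ outcome units. A fixed bipartite graph joins outcome unit $m$ to a set $\caln_m\subseteq\{1,\dots,N\}$ of size $N_m$, called its \emph{intervention set}. Each assignment $\bm w\in\{0,1\}^N$ determines a fixed real potential outcome $Y_m(\bm w)$.

\begin{assumption}[Bipartite SUTVA]\label{ass:sutva}
$Y_m(\bm w)$ depends on $\bm w$ only through the coordinates in $\caln_m$.
\end{assumption}

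We maintain this assumption throughout, and write $Y_m(\bm a)$ for $\bm a\in\{0,1\}^{\caln_m}$.

\subsection{The experimental design}

The realized assignment $\bm W$ has a known, arbitrary distribution, and it is the only source of randomness. Let $\bm W_m$ be its restriction to $\caln_m$, so that the observed outcome is $Y_m=Y_m(\bm W_m)$. For all $m$ and $m'$, \emph{including} $m=m'$, let
\[
\pi_m(\bm a)=\Prob(\bm W_m=\bm a),\qquad
\pi_{mm'}(\bm a,\bm b)=\Prob(\bm W_m=\bm a,\ \bm W_{m'}=\bm b).
\]

\section{Estimands}

\subsection{Stochastic intervention effects}

\begin{definition}[Stochastic intervention]
A stochastic intervention is a family $h=(h_1,\dots,h_M)$ in which $h_m$ is a probability distribution on $\{0,1\}^{\caln_m}$. Its average potential outcome is
\[
\overline Y_h=\frac1M\sum_m\sum_{\bm a}h_m(\bm a)Y_m(\bm a).
\]
\end{definition}

The $h_m$ need not be marginals of a common distribution. The formula for $\overline Y_h$ makes sense for any real functions $h_m$ and is linear in $h$. In particular, the effect of moving from $h$ to $h'$ is $\overline Y_{h'-h}$.

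\subsection{All-or-none and status quo effects}

Let $\overline Y(\bm w)=M^{-1}\sum_mY_m(\bm w)$. For $t\in\{0,1\}$, write $\bm t$ for the constant vector of the appropriate length. The all-or-none effect is $\overline Y(\bm 1)-\overline Y(\bm 0)$. The two status quo effects are $\overline Y(\bm W)-\overline Y(\bm 0)$ and $\overline Y(\bm 1)-\overline Y(\bm W)$.

\begin{specialcase}\label{case:point}
If every $h_m$ is the point mass at $\bm t$, then $\overline Y_h=\overline Y(\bm t)$.
\end{specialcase}

\subsection{The effect of treating $K$ more units}

Suppose that the design always leaves exactly $N^c\ge K$ units in control. Obtain $\bm W^+$ from $\bm W$ by treating $K$ of these units, chosen uniformly with auxiliary randomness. The $+K$ effect compares $\overline Y^{+K}=\E[\overline Y(\bm W^+)\mid\bm W]$ with the observed mean $\overline Y(\bm W)$.

\section{Estimation}

\subsection{Additional notation}

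We say that $h$ satisfies \emph{positivity} if $h_m(\bm a)=0$ whenever $\pi_m(\bm a)=0$. The weights and the estimator are then
\[
L_m=\frac{h_m(\bm W_m)}{\pi_m(\bm W_m)},\qquad
\widehat Y_h=\frac1M\sum_mL_mY_m .
\]
From now on, sums over $\bm a$ and $\bm b$ run over vectors of positive probability. For such vectors define
\[
r_{mm'}(\bm a,\bm b)=\frac{\pi_{mm'}(\bm a,\bm b)}{\pi_m(\bm a)\pi_{m'}(\bm b)}\ \ge 0,
\]
and let $R_{mm'}=r_{mm'}(\bm W_m,\bm W_{m'})$. For a function $F$ of $(\bm a,\bm b)$, put
\[
\br{F}_{mm'}=\sum_{\bm a,\bm b}h_m(\bm a)h_{m'}(\bm b)F(\bm a,\bm b).
\]
Inside this bracket, $r$ stands for $r_{mm'}(\bm a,\bm b)$. Sums over $m,m'$ include the diagonal, $x_+=\max(x,0)$, and a maximum over the empty set is zero.

\subsection{Estimation under stochastic interventions}

Theorems~\ref{thm:moments} and~\ref{thm:consistency} together are the main result.

\begin{theorem}[Mean and variance]\label{thm:moments}
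Let $h$ be a family of real functions satisfying positivity. Then $\E(\widehat Y_h)=\overline Y_h$ and
\begin{equation}\label{eq:var}
\Var(\widehat Y_h)=\frac1{M^2}\sum_{m,m'}\br{(r-1)\,Y_m(\bm a)Y_{m'}(\bm b)}_{mm'}.
\end{equation}
\end{theorem}

On the diagonal $m=m'$, the factor $r-1$ equals $\{1-\pi_m(\bm a)\}/\pi_m(\bm a)$ if $\bm a=\bm b$, and $-1$ otherwise. Substituting these values in \eqref{eq:var} gives the three-term expression in Theorem~3(b) of PSIM. Their Theorem~3(c), on contrasts, is the case of the family $h'-h$.

Terms of \eqref{eq:var} with $r=0$ involve outcomes that are never observed together. To bound them, let $\lambda_{mm'}(\bm a)$ be the sum of $|h_{m'}(\bm b)|$ over those $\bm b$ with $r_{mm'}(\bm a,\bm b)=0$, and set
\[
\widehat\Var_h=\frac1{M^2}\sum_{m,m'}\Big\{L_mL_{m'}\big(1-R_{mm'}^{-1}\big)Y_mY_{m'}
+|L_m|\,\lambda_{mm'}(\bm W_m)\,Y_m^2\Big\}.
\]
This is well defined because $R_{mm'}>0$ almost surely.

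\begin{proposition}[Variance estimation]\label{prop:varest}
In the setting of Theorem~\ref{thm:moments}, $\E(\widehat\Var_h)\ge\Var(\widehat Y_h)$. Equality holds if $r_{mm'}(\bm a,\bm b)>0$ whenever $h_m(\bm a)h_{m'}(\bm b)\ne0$.
\end{proposition}

This one statement plays the role of Propositions~1--3 of PSIM.

For the asymptotic results, consider a sequence of experiments with $M\to\infty$. The graph, design, outcomes and intervention may all change along the sequence, and we suppress its index.

\begin{assumption}[Bounded outcomes]\label{ass:bounded}
There is a constant $B$, common to the whole sequence, such that $|Y_m(\bm a)|\le B$ for all $m$ and $\bm a$.
\end{assumption}

Let $\calk$ be the set of ordered pairs $m\ne m'$ for which $\bm W_m$ and $\bm W_{m'}$ are dependent. The three quantities in Theorem~4 of PSIM are
\[
\Delta=\max_m\E(L_m^2),\qquad \kappa=|\calk|,\qquad
\Gamma=\max_{(m,m')\in\calk}\E\big(|R_{mm'}-1|\,L_mL_{m'}\big).
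\]

\begin{theorem}[Consistency]\label{thm:consistency}
Let $h$ be a stochastic intervention satisfying positivity, and let Assumption~\ref{ass:bounded} hold. Then
\begin{equation}\label{eq:bound}
\Var(\widehat Y_h)\ \le\ \frac{2B^2}{M^2}\sum_{m,m'}\br{(r-1)_+}_{mm'}
\ \le\ 2B^2\Big(\frac{\Delta}{M}+\frac{\kappa\Gamma}{M^2}\Big).
\end{equation}
In particular, if $\Delta=o(M)$ and $\kappa\Gamma=o(M^2)$, then $\widehat Y_h-\overline Y_h\to0$ in mean square and in probability.
\end{theorem}

The last sentence is Theorem~4 of PSIM. The middle expression in \eqref{eq:bound} gives a weaker sufficient condition, since it averages over pairs and ignores negative dependence.

\begin{remark}[The original proof]\label{rem:gap}
PSIM bound the variance in absolute value, which leads to $\br{|r-1|}_{mm'}$, and then identify this quantity with $\E(|R_{mm'}-1|L_mL_{m'})$. Under the design, that expectation is $\br{r\,|r-1|}_{mm'}$. It can be much smaller, as it gives no weight to treatment vectors that cannot occur together. Section~\ref{app:example} gives a six-unit experiment in which their resulting variance bound fails.

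The identification would be valid if the expectation in $\Gamma$ were taken with $\bm W_m$ and $\bm W_{m'}$ drawn independently from their marginals. Our proof covers both readings, because $(r-1)_+$ is at most both $|r-1|$ and $r\,|r-1|$.
\end{remark}

\subsection{Estimation of all-or-none and status quo effects}

Fix $t\in\{0,1\}$ and suppose that $\gamma=\min_m\pi_m(\bm t)>0$. Write $\widehat Y(\bm t)$ for the estimator in Special Case~\ref{case:point}, and let $r^t_{mm'}=r_{mm'}(\bm t,\bm t)$. Let $\kappa_t$ be the number of ordered pairs $m\ne m'$ with $r^t_{mm'}\ne1$, and let $\gamma^*$ be the maximum of $|r^t_{mm'}-1|$ over these pairs.

\begin{corollary}[Theorems 1 and 2 of PSIM]\label{cor:aon}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\widehat Y(\bm t)$ is unbiased for $\overline Y(\bm t)$. If positivity holds at both $\bm t$ and $\bm u$, where $t,u\in\{0,1\}$, then
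\[
\Cov\big[\widehat Y(\bm t),\widehat Y(\bm u)\big]
=\frac1{M^2}\sum_{m,m'}\big\{r_{mm'}(\bm t,\bm u)-1\big\}Y_m(\bm t)Y_{m'}(\bm u).
\]
\item Under Assumption~\ref{ass:bounded}, $\widehat Y(\bm t)$ is consistent if $\gamma^{-1}=o(M)$ and $\kappa_t\gamma^*=o(M^2)$.
\end{enumerate}
\end{corollary}

The all-or-none effect is estimated by $\widehat Y(\bm 1)-\widehat Y(\bm 0)$. For a status quo effect, $\overline Y(\bm W)$ is observed, so the estimation error is that of $\widehat Y(\bm 0)$ or $\widehat Y(\bm 1)$, up to sign. Corollary~\ref{cor:aon} therefore covers all three effects.

We next specialize to two common designs. Let $\omega$ be the number of ordered pairs $m\ne m'$ whose intervention sets overlap. Let $d_o=\max_mN_m$ and $d_\kappa=\max_{m\ne m'}|\caln_m\cap\caln_{m'}|$.

\begin{corollary}[Bernoulli and completely randomized designs]\label{cor:designs}
Let Assumption~\ref{ass:bounded} hold, and let $\gamma>0$.
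\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Under a Bernoulli design with fixed treatment probability in $(0,1)$, $\widehat Y(\bm t)$ is consistent if $d_o=o(\log M)$ and $d_\kappa=o(\log(M^2/\omega))$. The second condition is void when $\omega=0$.
\item Under independent complete randomizations within strata of intervention units,
\[
\Var\big[\widehat Y(\bm t)\big]\le\frac{2B^2(M+\omega)}{\gamma M^2}.
\]
\end{enumerate}
\end{corollary}

Part (a) is Corollary~1 of PSIM. Part (b) goes beyond their conditions. For example, let each intervention unit have two outcome units of its own, and treat exactly half of the intervention units at random. Then $\kappa=\kappa_t=M(M-1)$, $\gamma^*\ge1$ and $\Gamma\ge2$, so both of their correlation conditions fail. Since $\gamma=1/2$ and $\omega=M$, part (b) bounds the variance by $8B^2/M$.

\subsection{Estimation of the $+K$ estimand}

Let $h^+_m$ be the unconditional distribution of $\bm W^+$ restricted to $\caln_m$. Write $|\bm a|$ for the number of ones in $\bm a$, and compare vectors coordinatewise.

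\begin{corollary}[Theorem 5 of PSIM]\label{cor:plusK}
Suppose that $\pi_m(\bm b)>0$ and $\bm a\ge\bm b$ imply $\pi_m(\bm a)>0$. Then $\E(\widehat Y_{h^+}-\overline Y^{+K})=0$, and
\begin{equation}\label{eq:plusK}
h_m^+(\bm a)=\binom{N^c}{K}^{-1}\sum_{\bm b\le\bm a}\binom{N^c-N_m+|\bm b|}{K-|\bm a|+|\bm b|}\,\pi_m(\bm b),
\end{equation}
where a binomial coefficient with a negative lower entry is zero.
\end{corollary}

The ratio $h^+_m/\pi_m$ is the weight $\rho_m$ of PSIM, provided that the number of controls in $\caln_m$ in their binomial coefficient is counted in $\bm b$, before the additional units are treated. Counting it in $\bm a$ gives the same weight for $K=1$, but not in general for $K\ge2$.

\section{Discussion and directions for future research}

The graph enters the proof only through the fact that each outcome is a function of a random variable $\bm W_m$ with a known law. The same proof therefore applies to any correctly specified exposure mapping with finitely many levels.

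The first bound in \eqref{eq:bound} is within a factor of two of the worst-case variance whenever $r\ge1$ on the support of the intervention. Indeed, by \eqref{eq:var}, the constant outcome $B$ then attains half of it. This is the case for $\widehat Y(\bm t)$ under a Bernoulli design. We do not claim that the bound has the right order for every design. Nor does the argument give asymptotic normality. It would be useful to know which further one-sided conditions on the design suffice for that.

\begin{thebibliography}{99}

\bibitem[Aronow and Samii(2013)]{aronow2013}
P.~M. Aronow and C.~Samii. Conservative variance estimation for sampling designs with zero pairwise inclusion probabilities. \emph{Survey Methodology}, 39(1):231--241, 2013.

\bibitem[Aronow and Samii(2017)]{aronow2017}
P.~M. Aronow and C.~Samii. Estimating average causal effects under general interference, with application to a social network experiment. \emph{The Annals of Applied Statistics}, 11(4):1912--1947, 2017.

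\bibitem[Borusyak and Hull(2023)]{borusyak2023}
K.~Borusyak and P.~Hull. Non-random exposure to exogenous shocks. \emph{Econometrica}, 91(6):2155--2185, 2023.

\bibitem[Chattopadhyay et~al.(2023)]{chattopadhyay2023}
A.~Chattopadhyay, K.~Imai, and J.~R. Zubizarreta. Design-based inference for generalized network experiments with stochastic interventions. arXiv:2312.03268, 2023.

\bibitem[Chauvet(2014)]{chauvet2014}
G.~Chauvet. A note on the consistency of the Narain--Horvitz--Thompson estimator. arXiv:1412.2887, 2014.

\bibitem[Delevoye and S\"avje(2020)]{delevoye2020}
A.~Delevoye and F.~S\"avje. Consistency of the Horvitz--Thompson estimator under general sampling and experimental designs. \emph{Journal of Statistical Planning and Inference}, 207:190--197, 2020.

\bibitem[Etemadi(1983)]{etemadi1983}
N.~Etemadi. On the laws of large numbers for nonnegative random variables. \emph{Journal of Multivariate Analysis}, 13:187--193, 1983.

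\bibitem[Harshaw et~al.(2022)]{harshaw2022}
C.~Harshaw, F.~S\"avje, and Y.~Wang. A general design-based framework and estimator for randomized experiments. arXiv:2210.08698, 2022.

\bibitem[He and Tchetgen~Tchetgen(2026)]{he2026}
Y.~He and E.~J. Tchetgen~Tchetgen. A general exposure-mapping-agnostic framework for causal inference under interference. arXiv:2607.04644, 2026.

\bibitem[Horvitz and Thompson(1952)]{horvitz1952}
D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47(260):663--685, 1952.

\bibitem[Karwa and Airoldi(2026)]{karwa2026}
V.~Karwa and E.~M. Airoldi. Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560, 2026.

\bibitem[Papadogeorgou et~al.(2025)]{psim}
G.~Papadogeorgou, Z.~Song, G.~Imbens, and F.~Mealli. Causal inference when intervention units and outcome units differ. arXiv:2507.20231, 2025. All references are to the July 2025 version.

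\bibitem[Robinson(1982)]{robinson1982}
P.~M. Robinson. On the convergence of the Horvitz--Thompson estimator. \emph{Australian Journal of Statistics}, 24(2):234--238, 1982.

\bibitem[Skalnes and Oberst(2026)]{skalnes2026}
E.~Skalnes and M.~Oberst. Fixed-size active statistical inference. arXiv:2610.27389, 2026.

\bibitem[Zigler and Papadogeorgou(2021)]{zigler2021}
C.~M. Zigler and G.~Papadogeorgou. Bipartite causal inference with interference. \emph{Statistical Science}, 36(1):109--123, 2021.

\end{thebibliography}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}\Large Supplementary material\end{center}

\section{Proofs of theoretical results}

\subsection{The main result}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
Summing against the probabilities $\pi_m$ and $\pi_{mm'}$ gives, for any functions $f$ and $F$,
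\begin{equation}\label{eq:change}
\E\big[L_mf(\bm W_m)\big]=\sum_{\bm a}h_m(\bm a)f(\bm a),\qquad
\E\big[L_mL_{m'}F(\bm W_m,\bm W_{m'})\big]=\br{rF}_{mm'}.
\end{equation}
Taking $f(\bm a)=Y_m(\bm a)$ proves unbiasedness. Taking $F(\bm a,\bm b)=Y_m(\bm a)Y_{m'}(\bm b)$ gives
\[
\Cov(L_mY_m,\,L_{m'}Y_{m'})=\br{rF}_{mm'}-\br{F}_{mm'},
\]
and summing over $m,m'$ proves \eqref{eq:var}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency}]
The average weight $\overline L=M^{-1}\sum_mL_m$ is the estimator for outcomes identically equal to one, so \eqref{eq:var} applies to it too. Since $h\ge0$ and $0\le Y_m(\bm a)Y_{m'}(\bm b)+B^2\le2B^2$,
\begin{align*}
\Var(\widehat Y_h)\ \le\ \Var(\widehat Y_h)+B^2\,\Var(\overline L)
&=\frac1{M^2}\sum_{m,m'}\br{(r-1)\{Y_m(\bm a)Y_{m'}(\bm b)+B^2\}}_{mm'}\\
&\le\frac{2B^2}{M^2}\sum_{m,m'}\br{(r-1)_+}_{mm'}.
\end{align*}
By \eqref{eq:change}, the $M$ diagonal terms and the $\kappa$ terms in $\calk$ satisfy, respectively,
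\[
\br{(r-1)_+}_{mm}\le\br{r}_{mm}=\E(L_m^2)\le\Delta,
\qquad
\br{(r-1)_+}_{mm'}\le\br{r\,|r-1|}_{mm'}\le\Gamma.
\]
For all other pairs $r\equiv1$. This proves \eqref{eq:bound}, and consistency follows from unbiasedness and Chebyshev's inequality.
\end{proof}

This completes the proof of the main result. The remainder of the supplement concerns its consequences.

\subsection{Variance estimation}

\begin{proof}[Proof of Proposition~\ref{prop:varest}]
By \eqref{eq:change}, the first term of $\widehat\Var_h$ has as its expectation the part of \eqref{eq:var} with $r>0$. For the second term, apply the first identity of \eqref{eq:change} to the family $|h|$, and symmetrize in $(m,\bm a)$ and $(m',\bm b)$. With $c=h_m(\bm a)h_{m'}(\bm b)$, $y=Y_m(\bm a)$ and $y'=Y_{m'}(\bm b)$, this gives
\[
\E(\widehat\Var_h)-\Var(\widehat Y_h)
=\frac1{M^2}\sum_{m,m'}\ \sum_{\bm a,\bm b:\ r_{mm'}(\bm a,\bm b)=0}
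\Big\{c\,yy'+|c|\,\frac{y^2+y'^2}{2}\Big\}.
\]
Each summand is nonnegative, and it vanishes when $c=0$.
\end{proof}

\subsection{All-or-none and status quo estimators}

\begin{proof}[Proof of Corollary~\ref{cor:aon}]
For the point masses at $\bm t$, the bracket $\br{F}_{mm'}$ is $F(\bm t,\bm t)$. Theorem~\ref{thm:moments} thus gives unbiasedness and the case $u=t$ of the covariance formula. For $u\ne t$, apply \eqref{eq:var} to the sum of the two families of point masses, and subtract the two variances.

For (b), the first inequality of \eqref{eq:bound} reads
\begin{equation}\label{eq:point}
\Var\big[\widehat Y(\bm t)\big]\le\frac{2B^2}{M^2}\sum_{m,m'}(r^t_{mm'}-1)_+ .
\end{equation}
As $r^t_{mm}=1/\pi_m(\bm t)\le\gamma^{-1}$, the sum is at most $M\gamma^{-1}+\kappa_t\gamma^*=o(M^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:designs}]
(a) With $p=\Prob(W_n=t)$, we have $\gamma=p^{d_o}$ and $r^t_{mm'}=p^{-|\caln_m\cap\caln_{m'}|}$. Hence $(M\gamma)^{-1}=M^{-1+o(1)}\to0$ and $\kappa_t=\omega$. Along the experiments with $\omega>0$ we have $d_\kappa\ge1$, so the hypothesis forces $M^2/\omega\to\infty$, and
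\[
\kappa_t\gamma^*/M^2\le\omega\,p^{-d_\kappa}/M^2=(M^2/\omega)^{-1+o(1)}\to0.
\]
Corollary~\ref{cor:aon}(b) applies.

(b) Consider a stratum of $n$ units, $v$ of which receive level $t$. Any $k$ specified units all receive $t$ with probability $q(k)=\prod_{l=0}^{k-1}(v-l)_+/(n-l)$. The factors are nonincreasing in $l$, so $q(k+k')\le q(k)q(k')$ for $k+k'\le n$. Multiplying over strata shows that $r^t_{mm'}\le1$ when $\caln_m$ and $\caln_{m'}$ are disjoint. At most $M+\omega$ terms remain in \eqref{eq:point}, and each is at most $r^t_{mm'}\le1/\pi_{m'}(\bm t)\le\gamma^{-1}$.
\end{proof}

\subsection{The $+K$ estimator}

\begin{proof}[Proof of Corollary~\ref{cor:plusK}]
Since $\bm W^+\ge\bm W$, the hypothesis implies that $h^+$ satisfies positivity. By Theorem~\ref{thm:moments} and iterated expectation,
\[
\E(\widehat Y_{h^+})=\overline Y_{h^+}=\E\big[\overline Y(\bm W^+)\big]=\E\big(\overline Y^{+K}\big).
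\]
Given $\bm W_m=\bm b$, there are $N^c-N_m+|\bm b|$ controls outside $\caln_m$. To reach $\bm a\ge\bm b$, the $K$ chosen units must consist of the $|\bm a|-|\bm b|$ positions where the two vectors differ, together with any $K-|\bm a|+|\bm b|$ of those outside controls. This gives \eqref{eq:plusK}.
\end{proof}

\section{The variance bound in the original proof}\label{app:example}

The proof of Theorem~4 of PSIM concludes with the bound
\[
\Var(\widehat Y_h)\le B^2\Big(\frac{\Delta}{M}+\frac1M+\frac{\kappa\Gamma}{M^2}\Big).
\]
To see that it can fail, take $N=M=6$ and $\caln_m=\{m\}$, and divide the units into two groups of three. Let the treated set be empty with probability $1/25$, each of the six singletons with probability $3/25$, and each of the six within-group pairs with probability $1/25$. Every unit is then treated with probability $1/5$. Two units in the same group have independent treatments, and two units in different groups are never both treated.

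Let $h_m$ be the point mass at $1$. Set $Y_m(0)=0$, with $Y_m(1)=1$ in the first group and $Y_m(1)=-1$ in the second. Then $B=1$ and $\Delta=5$. The set $\calk$ consists of the $18$ ordered pairs across groups. For these pairs $L_mL_{m'}=0$ almost surely, so $\Gamma=0$, and the bound above equals $1$. However, \eqref{eq:var} gives
\[
\Var(\widehat Y_h)=\frac{6\cdot4+18}{36}=\frac76>1.
\]
The two bounds in \eqref{eq:bound} equal $4/3$ and $5/3$ for this experiment.

\end{document}
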